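# Gaussian domination for Wald statistics in PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wald statistic $W_r=n\|\mathbb I(P_r)^{1/2}(\hat P_r-P_r)\|_F^2$ of an empirical spectral projector of $n$ Gaussian observations in $\mathbb R^p$, and ask how large it can be when nothing is assumed about the covariance matrix $\Sigma$. For a simple leading eigenvalue $\lambda_1$ we answer this exactly. For all $n$ and $p$, the supremum over $\Sigma$ of the moment generating function of $(\hat\lambda_1/\lambda_1)W_1$ at positive arguments is that of $\chi^2_{p-1}$. For $n\ge3$, the supremum of $\mathbb EW_1$ is $(p-1)n/(n-2)$. In particular, Anderson's asymptotic variance is a finite-sample upper bound once $n$ is replaced by $n-2$. No condition on the spectral gap, the effective rank or the smallest eigenvalue is needed. We also give explicit bounds for all other spectral projectors.

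## 1. Introduction

Inference in Principal Component Analysis (PCA) starts from a result of Anderson [2]. For Gaussian data of fixed dimension $p$, an empirical spectral projector $\hat P_r$ is asymptotically normal, and its limiting covariance is the inverse Fisher information $\mathbb I(P_r)^{-1}$. The error measured in the Fisher metric is the *Wald statistic* $W_r$, which is therefore asymptotically $\chi^2$.

High-dimensional extensions assume that the eigenvalue of interest is sufficiently isolated. In the *effective rank* setting, Koltchinskii and Lounici [10, 12] obtained concentration bounds and normal approximations when the spectral gap exceeds a multiple of $\mathbb E\|\hat\Sigma-\Sigma\|$. Efficiency was studied in [9], and Jirak and Wahl [7] replaced the effective rank by a relative rank. In the *spiked covariance model* [8],
$$\Sigma=\sum_{i=1}^l s_i\theta_i\theta_i^T+I_p, \tag{1.1}$$
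Li, Cai, Poor and Chen [14] and Agterberg [1] treat linear forms of eigenvectors for gaps as small as $\|\Sigma\|\sqrt{l/n}$, up to logarithms, provided the spikes are strong enough.

The work closest to ours is that of Löffler [15], who showed that $W_r$ equals a $\chi^2$ variable plus a remainder. He assumes a gap condition and $\mathbf r(\Sigma):=\operatorname{tr}(\Sigma)/\|\Sigma\|=o(n)$. His bound on the remainder grows like $1/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest eigenvalue of $\Sigma$.

In this note we ask how large $W_r$ can become when all these conditions are dropped. One might expect it to be much larger than a $\chi^2$ variable. The Fisher metric puts large weights on directions of small variance. Moreover, in (1.1) with $p/n\to c$, the limiting variance of the ratio of two spike coordinates of a sample eigenvector exceeds Anderson's value by a factor that diverges at the phase transition [18].

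We show that this does not happen. For the leading projector the least favourable covariance matrices are those with an *infinitely large* gap, and the worst case can be computed for every $n$ and $p$. The proofs use convexity in place of a perturbation series in $\hat\Sigma-\Sigma$.

### 1.1. Set-up & notation

Let $X_1,\dots,X_n$ be i.i.d. $N(0,\Sigma)$ in $\mathbb R^p$, where $p\ge2$ and $\Sigma$ is positive definite, and let $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Spaces of matrices carry the Frobenius inner product.

Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $\theta_j$. Define $\hat\mu_j,\hat\theta_j$ likewise for $\hat\Sigma$, and put $\hat\lambda_1=\hat\mu_1$. **Entries of vectors in $\mathbb R^p$ and of $p\times p$ matrices always refer to the basis $(\theta_j)$**, so that $\Sigma$ is diagonal.

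The distinct eigenvalues $\lambda_1>\lambda_2>\cdots$ have multiplicities $m_r$ and spectral projectors $P_r$. We set
$$k_r=m_1+\dots+m_r,\qquad \Delta_r=\{k_{r-1}+1,\dots,k_r\},\qquad d_r=m_r(p-m_r),$$
with $k_0=0$, and
$$\hat Q_k=\sum_{j\le k}\hat\theta_j\hat\theta_j^T,\qquad \hat P_r=\hat Q_{k_r}-\hat Q_{k_{r-1}},\qquad \omega_{ij}=\frac{\mu_i-\mu_j}{\sqrt{\mu_i\mu_j}}.$$
For $k\le n\wedge p$, the projector $\hat Q_k$ is almost surely uniquely defined. The spectral gap is $\bar g_r=\min(\lambda_{r-1}-\lambda_r,\lambda_r-\lambda_{r+1})$, where $\lambda_0=\infty$, and $\lambda_{r+1}=0$ if $\lambda_r=\lambda_{\min}$.

## 2. Main results

As in [15], the square root of the Fisher information for $P_r$ acts on a matrix $M$ by
$$\mathbb I(P_r)^{1/2}M=\tfrac1{\sqrt2}\,\Sigma^{-1/2}\big[(\lambda_rI-\Sigma)MP_r+P_rM(\lambda_rI-\Sigma)\big]\Sigma^{-1/2}.$$
The Wald statistic is thus
$$W_r:=n\|\mathbb I(P_r)^{1/2}(\hat P_r-P_r)\|_F^2=\|\xi_r\|^2,\qquad \xi_r:=\big(\sqrt n\,\omega_{ij}(\hat P_r)_{ij}\big)_{i\in\Delta_r,\ j\notin\Delta_r}\in\mathbb R^{d_r}. \tag{2.1}$$
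For fixed $\Sigma$ and $n\to\infty$, the vector $\xi_r$ converges in law to $N(0,I_{d_r})$. Our starting point is a self-normalized inequality that holds for every $\Sigma$.

**Lemma 2.1.** *For every $k\le n\wedge p$ and every deterministic skew-symmetric $p\times p$ matrix $A$,*
$$\mathbb E\exp\Big(\sqrt n\sum_{i<j}A_{ij}\,\omega_{ij}\,(\hat\Sigma^{1/2}\hat Q_k)_{ij}-\tfrac12\|\hat Q_k\Sigma^{1/2}A\|_F^2\Big)\le1. \tag{2.2}$$

For $k=1$ the random normalization is bounded by the asymptotic variance. This gives our first main result.

**Theorem 2.1.** *Let $n\ge1$ and $m_1=1$. For all $v\in\mathbb R^{p-1}$ and $0\le s<1/2$,*
$$\mathbb E\exp\Big(\sqrt{\hat\lambda_1/\lambda_1}\,\langle v,\xi_1\rangle\Big)\le e^{\|v\|^2/2},\qquad \mathbb E\exp\Big(s\,\frac{\hat\lambda_1}{\lambda_1}W_1\Big)\le(1-2s)^{-(p-1)/2}. \tag{2.3}$$
*For all $n$ and $p$, both bounds equal the supremum of their left-hand side over $\Sigma$ with $m_1=1$. Moreover, for $0<t<n/4$, with probability at least $1-2e^{-t}$,*
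$$W_1\le\frac{p-1+2\sqrt{(p-1)t}+2t}{1-2\sqrt{t/n}}. \tag{2.4}$$

The factor $\hat\lambda_1/\lambda_1$ cannot be removed from (2.3). As the gap tends to infinity, $W_1/(p-1)$ converges to an $F_{p-1,n}$ variable, which has no exponential moments. Our second main result shows that this $F$-limit is exactly the worst case for the mean of $W_1$ itself.

**Theorem 2.2.** *Let $n\ge3$. For every $\Sigma$ and all $i\ne j$,*
$$(n-2)\,\omega_{ij}^2\;\mathbb E\big[\langle\hat\theta_1,\theta_i\rangle^2\langle\hat\theta_1,\theta_j\rangle^2\big]\le\mathbb E\big[\langle\hat\theta_1,\theta_i\rangle^2+\langle\hat\theta_1,\theta_j\rangle^2\big]\le1. \tag{2.5}$$
*If $m_1=1$, then $\xi_1$ is centred, $\operatorname{Cov}(\xi_1)\preceq\frac n{n-2}I_{p-1}$, and*
$$\mathbb EW_1\le\frac n{n-2}\Big(p-1-\frac{p-2}2\,\mathbb E\|\hat P_1-P_1\|_F^2\Big). \tag{2.6}$$
*Furthermore,*
$$\sup_{\Sigma:\ m_1=1}\mathbb EW_1=\frac{n}{n-2}\,(p-1).$$

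Under the conditions of [15], the bias $|\mathbb EW_1-(p-1)|$ is bounded there by a multiple of $p\,\mathbf r(\Sigma)/n+\mathbf r(\Sigma)^2/(n\lambda_{\min})$. Theorem 2.2 shows that the upward bias never exceeds $2(p-1)/(n-2)$. Any larger bias must be negative.

For the other projectors, and for multiple eigenvalues, we have the following bounds.

**Theorem 2.3.** *(i) Let $n\ge p+2$. For all $k$ and all $i\neq j$,*
$$(n-p)\,\omega_{ij}^2\,\mathbb E(\hat Q_k)_{ij}^2\le1. \tag{2.7}$$
*Hence $\mathbb EW_r\le\frac n{n-p}d_r$ if $\lambda_r$ is the largest or the smallest eigenvalue, whatever its multiplicity, and $\mathbb EW_r\le\frac{4n}{n-p}d_r$ for every $r$. For a simple smallest eigenvalue, the first of these bounds equals the supremum over $\Sigma$.*

*(ii) Let $p$ be arbitrary, and let $t>0$ satisfy $\delta:=(\sqrt{k_r}+\sqrt{2t})/\sqrt n<1$. Put $\kappa=\|\Sigma\|/\lambda_r$ and*
$$x_\varepsilon=\frac{(1+2\varepsilon)\sqrt{d_r}+2\sqrt{\kappa m_rk_r}+4\sqrt{\kappa t}}{1-\delta}.$$
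*Then $\mathbb P(W_r>x_{1/2}^2)\le(m_r+2)e^{-t}$. For $0<\varepsilon<1/2$,*
$$\mathbb P(W_r>x_\varepsilon^2)\le(m_r+2)e^{-t}+\mathbb P\big(\|\hat\Sigma-\Sigma\|>\varepsilon\bar g_r/2\big). \tag{2.8}$$

Let $n,p\to\infty$. By (2.4), $W_1\le(1+o_{\mathbb P}(1))\,p$ along every sequence of covariance matrices with $m_1=1$. In the spiked model (1.1) this covers $p\gg n$, spikes at or below the phase transition, and spikes arbitrarily close to each other.

For general $r$, combine (2.8) with the bound $\mathbb E\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{\mathbf r(\Sigma)/n}$, valid for $\mathbf r(\Sigma)\le n$ [11]. This gives $W_r\le(1+o_{\mathbb P}(1))\,d_r$ whenever $k_r$ and $\|\Sigma\|/\bar g_r$ are bounded and $\mathbf r(\Sigma)=o(n)$. To obtain the same conclusion from Lemma 2.1 of [15], one also needs $\lambda_{\min}\gg\mathbf r(\Sigma)/(p\sqrt n)$. This forces $p^{\alpha-1}=o(\sqrt n)$ when $\mu_j=j^{-\alpha}$ with $\alpha>1$, and $p=O(\log n)$ when $\mu_j=e^{-j}$. Our bounds allow arbitrary $p$ in both cases.

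The theorems also apply to linear forms. Let $m_1=1$ and $u\perp\theta_1$, and let
$$\sigma^2(u)=\sum_{j\ge2}\frac{\lambda_1\mu_j}{(\lambda_1-\mu_j)^2}\langle u,\theta_j\rangle^2$$
be the efficient variance for $\langle\theta_1,u\rangle$ from [9]. By (2.3) and Chernoff's bound, with probability at least $1-2e^{-t}$,
$$\big|\langle\hat\theta_1,\theta_1\rangle\langle\hat\theta_1,u\rangle\big|\le\sigma(u)\sqrt{\frac{2t}{n}\cdot\frac{\lambda_1}{\hat\lambda_1}}.$$
The corresponding bounds in [1, 10, 14] need gap and signal strength conditions, and contain unspecified constants or logarithmic factors. Those papers also treat bias correction, which we do not. Similarly, summing (2.5) gives a version of the Davis–Kahan $\sin2\Theta$ theorem [4] in expectation, with the best possible constant:
$$\mathbb E\sin^2\big(2\angle(\hat\theta_1,\theta_1)\big)\le\frac4{n-2}\sum_{j\ge2}\frac{\lambda_1\mu_j}{(\lambda_1-\mu_j)^2}.$$

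Our bounds are necessarily one-sided, since $W_1\to0$ as $\Sigma\to I_p$. They concern the statistic with the true Fisher information, not its plug-in version. We do not know whether (2.3) can be strengthened to stochastic domination by $\chi^2_{p-1}$, or whether the factor $4$ in the gap-free bounds of Theorem 2.3 can be removed.

## 3. Proofs

We begin with two auxiliary lemmas. The first says that moving along a skew-symmetric image of the gradient of a convex function can only expand volume.

**Lemma 3.1.** *Let $F$ be a convex Lipschitz function on a Euclidean space, $J$ a skew-symmetric linear map of that space, and $f\ge0$ a continuous function. Then*
$$\int f\big(x+J\nabla F(x)\big)\,dx\le\int f(x)\,dx. \tag{3.1}$$
*In particular, for a standard Gaussian vector $Z$,*
$$\mathbb E\exp\Big(\langle Z,J\nabla F(Z)\rangle-\tfrac12\|J\nabla F(Z)\|^2\Big)\le1. \tag{3.2}$$

*Proof.* If $H$ is positive semidefinite, then $H^{1/2}JH^{1/2}$ is skew-symmetric. Its nonzero eigenvalues come in purely imaginary conjugate pairs, so
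$$\det(I+JH)=\det(I+H^{1/2}JH^{1/2})\ge1. \tag{3.3}$$

Suppose first that $F$ is smooth, and let $\Phi(x)=x+J\nabla F(x)$. Then $\Phi(x)-\Phi(x')=(I+J\bar H)(x-x')$, where $\bar H\succeq0$ is the average of $\nabla^2F$ over the segment from $x'$ to $x$. By (3.3), $\Phi$ is injective and its Jacobian determinant is at least one. The change of variables formula gives (3.1).

For general $F$, mollify. The mollified functions are smooth and convex, and their gradients converge to $\nabla F$ almost everywhere. Fatou's lemma then gives (3.1). To obtain (3.2), let $f$ be the standard Gaussian density and replace $J$ by $-J$. ∎

Changing variables along a nonlinear shift is a classical technique in Gaussian analysis [20]. The variable $\langle Z,J\nabla F(Z)\rangle$ is the derivative of $F$ along a rotation. The argument of Maurey and Pisier [19] controls such a derivative when $Z$ is rotated towards an independent copy. In (3.2), convexity takes the place of that independence.

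The second lemma is a conditional form of (2.5).

**Lemma 3.2.** *Let $n\ge3$, and let $D$ be a deterministic positive semidefinite $n\times n$ matrix. Let $Y=(x_1,x_2)\in\mathbb R^{n\times2}$ have independent columns $x_a\sim N(0,\alpha_aI_n)$, with $\alpha_a>0$. Let $\ell$ be the largest eigenvalue of $\Gamma=D+YY^T$, let $w$ be a corresponding unit eigenvector, and put $y=Y^Tw\in\mathbb R^2$. Then*
$$(n-2)\,\frac{(\alpha_1-\alpha_2)^2}{\alpha_1\alpha_2}\;\mathbb E\,\frac{y_1^2y_2^2}{\ell^2}\le\mathbb E\,\frac{\|y\|^2}{\ell}. \tag{3.4}$$

*Proof.* Replacing $D$ by $D+\epsilon I$ leaves $y$ unchanged and adds $\epsilon$ to $\ell$. By monotone convergence we may therefore assume $D\succ0$. Write $\Lambda=\operatorname{diag}(\alpha_1,\alpha_2)$ and $y_\perp=(-y_2,y_1)^T$, and abbreviate $zI-D$ to $z-D$.

*Step 0: regularity.* If $\ell>\|D\|$, set $M=(\ell-D)^{-1/2}Y$. The identity
$$\ell-\Gamma=(\ell-D)^{1/2}(I-MM^T)(\ell-D)^{1/2} \tag{3.5}$$
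shows that $\|M\|=1$, and that $\ell$ is a multiple eigenvalue exactly when $M^TM=I_2$. If instead $\ell=\|D\|$, then $Y^Te=0$ for a fixed leading eigenvector $e$ of $D$. Hence $\ell$ is simple and larger than $\|D\|$ outside the set
$$\mathcal N=\{Y:Y^Te=0\}\cup\{(z-D)^{1/2}M:\ z>\|D\|,\ M^TM=I_2\}.$$
Both parts of $\mathcal N$ are smooth images of manifolds of dimension $2n-2$. Therefore almost every line parallel to a coordinate axis of $\mathbb R^{n\times2}$ misses $\mathcal N$.

The function $s=\sqrt\ell$ is the operator norm of the matrix $(D^{1/2},Y)$. It is thus convex, Lipschitz and bounded away from zero, and it is smooth near every point outside $\mathcal N$. Each first partial derivative of $s$ is bounded, and monotone in its own coordinate. Consequently the integrals of $\operatorname{tr}\nabla^2s$ over unit cubes are uniformly bounded.

It follows that $\nabla s\in W^{1,1}_{\rm loc}$, with the pointwise Hessian as its weak derivative. The mollifications of $s$ converge uniformly, their gradients converge boundedly almost everywhere, and their Hessians converge in $L^1$ of the Gaussian measure. This justifies the integrations by parts in Steps 1 and 2: one performs them for the mollified functions and passes to the limit.

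Let $(\ell_k,w_k)$, $2\le k\le n$, be the remaining eigenpairs of $\Gamma$. Put
$$y^{(k)}=Y^Tw_k,\qquad R=\sum_{k\ge2}\frac{w_kw_k^T}{\ell-\ell_k}.$$
Outside $\mathcal N$, the usual formulas for the derivatives of a simple eigenvalue read
$$\nabla_Y\ell=2wy^T,\qquad \tfrac12\nabla_Y^2\ell\,[U,U]=\|U^Tw\|^2+\big\|R^{1/2}(Uy+YU^Tw)\big\|^2. \tag{3.6}$$
The following quantity appears in each of the next three steps:
$$\rho:=\tfrac12\nabla_Y^2\ell\,[wy_\perp^T,wy_\perp^T]=\|y\|^2+\langle RYy_\perp,Yy_\perp\rangle=\|y\|^2+\sum_{k\ge2}\frac{\langle y_\perp,y^{(k)}\rangle^2}{\ell-\ell_k}.$$

*Step 1: rotation.* Write $Y=Z\Lambda^{1/2}$, and in this step differentiate with respect to the standard Gaussian matrix $Z$. Let $J$ be right multiplication by $e_1e_2^T-e_2e_1^T$, and set
$$V=J\nabla\log s=\ell^{-1}w\,\big(-\sqrt{\alpha_2}\,y_2,\ \sqrt{\alpha_1}\,y_1\big).$$
Then
$$\langle Z,V\rangle=\frac{\alpha_1-\alpha_2}{\sqrt{\alpha_1\alpha_2}}\,\frac{y_1y_2}\ell,\qquad \|V\|_F^2=\frac{\langle\Lambda y,y\rangle}{\ell^2},\qquad V\Lambda^{1/2}=\frac{\sqrt{\alpha_1\alpha_2}}\ell\,wy_\perp^T.$$

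For a bounded smooth vector field with bounded Jacobian $\nabla V$, Gaussian integration by parts gives the standard identity [17, §1.3]
$$\mathbb E\big(\langle Z,V\rangle-\operatorname{div}V\big)^2=\mathbb E\|V\|_F^2+\mathbb E\operatorname{tr}\big((\nabla V)^2\big).$$
Here $\nabla V=J(H-g\otimes g)$, where $H=\nabla^2s/s\succeq0$ and $g=\nabla s/s$. Since $J$ is skew-symmetric, $\operatorname{div}V=0$, $\langle g,Jg\rangle=0$, and
$$\operatorname{tr}\big((\nabla V)^2\big)=-\|H^{1/2}JH^{1/2}\|_F^2+2H[V,V]\le2H[V,V].$$
The resulting inequality $\mathbb E\langle Z,V\rangle^2\le\mathbb E\|V\|_F^2+2\,\mathbb EH[V,V]$ is linear in the Hessian. By Step 0 it passes from the mollifications to $s$.

Since $\langle\nabla s,V\rangle=0$, we have $2H[V,V]=\nabla^2\ell\,[V,V]/\ell=2\alpha_1\alpha_2\,\rho/\ell^3$. Thus
$$\frac{(\alpha_1-\alpha_2)^2}{\alpha_1\alpha_2}\,\mathbb E\frac{y_1^2y_2^2}{\ell^2}\le\mathbb E\frac{\langle\Lambda y,y\rangle}{\ell^2}+2\alpha_1\alpha_2\,\mathbb E\frac\rho{\ell^3}. \tag{3.7}$$

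*Step 2: dilation of a column.* Let $\{a,b\}=\{1,2\}$, and let $L_a$ be the Laplacian of $\log s$ with respect to $x_a$. Since $\langle x_a,\nabla_{x_a}\log s\rangle=y_a^2/\ell$, Gaussian integration by parts gives
$$\mathbb E[y_a^2/\ell]=\alpha_a\,\mathbb EL_a.$$
Apply (3.6) in the orthonormal directions $we_a^T$ and $w_ke_a^T$, $k\ge2$. This yields
$$L_a=\frac1\ell\Big(1+\sum_{k\ge2}\frac{(y_a^{(k)})^2+y_a^2}{\ell-\ell_k}\Big)-\frac{2y_a^2}{\ell^2}.$$
Using $\ell/(\ell-\ell_k)=1+\ell_k/(\ell-\ell_k)$, we rewrite this as
$$\ell^2L_a=(n-3)y_a^2+\ell+\sum_{k\ge2}\frac{\ell\,(y_a^{(k)})^2+\ell_k\,y_a^2}{\ell-\ell_k}.$$
By the Cauchy–Schwarz inequality,
$$\langle y_\perp,y^{(k)}\rangle^2=\big(y_a^{(k)}y_b-y_ay_b^{(k)}\big)^2\le\big(\ell\,(y_a^{(k)})^2+\ell_k\,y_a^2\big)\Big(\frac{y_b^2}\ell+\frac{(y_b^{(k)})^2}{\ell_k}\Big).$$
The last factor is at most $x_b^T\Gamma^{-1}x_b$, which is at most one because $x_bx_b^T\preceq\Gamma$. Also $\|y\|^2=w^TYY^Tw\le\ell$. Hence $\ell^2L_a\ge(n-3)y_a^2+\rho$. Summing over $a$ gives
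$$(n-3)\,\mathbb E\frac{\langle\Lambda y,y\rangle}{\ell^2}+(\alpha_1+\alpha_2)\,\mathbb E\frac\rho{\ell^2}\le\mathbb E\frac{\|y\|^2}\ell. \tag{3.8}$$
In particular, $\mathbb E[\rho/\ell^2]$ is finite.

*Step 3: integration in $\ell$.* Let $Y\notin\mathcal N$. From $(\ell-D)w=Yy$ we obtain $y\ne0$ and $M^TMy=y$. Hence $M^TMy_\perp=\tau y_\perp$, where $\tau\in[0,1)$ is the second eigenvalue of $M^TM$.

The vector $h=(\ell-D)^{-1}Yy_\perp$ satisfies $Y^Th=\tau y_\perp$ and $(\ell-\Gamma)h=(1-\tau)Yy_\perp$. As $Yy_\perp$ is orthogonal to $w$,
$$\langle RYy_\perp,Yy_\perp\rangle=\frac{\langle h,Yy_\perp\rangle}{1-\tau}=\frac{\tau\|y\|^2}{1-\tau}.$$
Therefore
$$\rho=\frac{\|y\|^2}{1-\tau},\qquad M^TM=I_2-\frac{y_\perp y_\perp^T}\rho. \tag{3.9}$$

We now use $(\ell,M)$ as coordinates. Let $\mathcal S$ be the smooth hypersurface of $n\times2$ matrices whose largest singular value is simple and equal to one. By (3.5), the map $(z,M)\mapsto Y=(z-D)^{1/2}M$ is a bijection from $(\|D\|,\infty)\times\mathcal S$ onto a set of full measure, and $\ell(Y)=z$. Its differential is
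$$(\dot z,\dot M)\mapsto(z-D)^{1/2}\Big[\dot M+\tfrac12\dot z\,(z-D)^{-1}M\Big].$$
Left multiplication by $(z-D)^{1/2}$ on $\mathbb R^{n\times2}$ has determinant $\det(z-D)$. The unit normal of $\mathcal S$ at $M$ is $Myy^T/\|y\|^2$. The component of $(z-D)^{-1}M$ along this normal is
$$\frac{\|(z-D)^{-1/2}My\|^2}{\|y\|^2}=\frac{\|w\|^2}{\|y\|^2}=\frac1{\|y\|^2}.$$
So the Jacobian determinant is $\det(z-D)/(2\|y\|^2)$. By (3.9), the factor $\|y\|^2$ cancels when we integrate against $\rho$.

In these coordinates, the density of $Y$ is a function of $M$ times $e^{-\beta z/2}$, where $\beta=\operatorname{tr}(\Lambda^{-1}M^TM)>0$. Hence there is a positive measure $\pi$ on $\mathcal S$ such that, for all measurable $\varphi\ge0$,
$$\mathbb E[\rho\,\varphi(\ell,M)]=\int_{\mathcal S}\int_{\|D\|}^\infty\varphi(z,M)\det(z-D)\,e^{-\beta z/2}\,dz\,\pi(dM).$$
The function $q(z)=\det(z-D)/z^2$ vanishes at $z=\|D\|$. For larger $z$ it satisfies
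$$\frac{q'(z)}{q(z)}=\operatorname{tr}(z-D)^{-1}-\frac2z\ge\frac{n-2}z.$$
Integration by parts on $(\|D\|,\infty)$ therefore gives
$$\beta\int q\,e^{-\beta z/2}\,dz=2\int q'e^{-\beta z/2}\,dz\ge2(n-2)\int\frac qz\,e^{-\beta z/2}\,dz.$$
Integrating over $M$, we get $2(n-2)\,\mathbb E[\rho/\ell^3]\le\mathbb E[\beta\rho/\ell^2]$. By (3.9), $\alpha_1\alpha_2\,\beta\rho=(\alpha_1+\alpha_2)\rho-\langle\Lambda y,y\rangle$. Thus
$$2(n-2)\,\alpha_1\alpha_2\,\mathbb E\frac\rho{\ell^3}\le(\alpha_1+\alpha_2)\,\mathbb E\frac\rho{\ell^2}-\mathbb E\frac{\langle\Lambda y,y\rangle}{\ell^2}. \tag{3.10}$$

Finally, multiply (3.7) by $n-2$ and insert (3.10). The resulting upper bound is exactly the left-hand side of (3.8), which proves (3.4). ∎

From now on, $\mathbf X=Z\Sigma^{1/2}$ denotes the $n\times p$ data matrix. The columns $z_1,\dots,z_p$ of $Z$ are independent $N(0,I_n)$ vectors. The singular value decomposition is $\mathbf X=\sum_{l\le n\wedge p}\sqrt{n\hat\mu_l}\;w_l\hat\theta_l^T$.

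*Proof of Lemma 2.1.* Let $F(Z)$ be the sum of the $k$ largest singular values of $Z\Sigma^{1/2}$. This is a Ky Fan norm composed with a linear map, so it is convex and Lipschitz. The singular values are almost surely distinct and positive, and then
$$\nabla F(Z)=\sum_{l\le k}w_l\hat\theta_l^T\,\Sigma^{1/2}.$$
Let $J$ be right multiplication by $A$, which is a skew-symmetric map of $\mathbb R^{n\times p}$. Then $\|J\nabla F\|_F=\|\hat Q_k\Sigma^{1/2}A\|_F$. With the symmetric matrix $N=\sqrt n\,\hat\Sigma^{1/2}\hat Q_k$, we also have
$$\langle Z,J\nabla F\rangle=\operatorname{tr}\big(\Sigma^{-1/2}N\Sigma^{1/2}A\big)=\sum_{i,j}\sqrt{\mu_i/\mu_j}\;A_{ij}N_{ij}=\sum_{i<j}A_{ij}\,\omega_{ij}N_{ij}.$$
The claim follows from (3.2). ∎

*Proof of Theorem 2.1.* Regard $v=(v_2,\dots,v_p)$ as a vector orthogonal to $\theta_1$. Apply Lemma 2.1 with $k=1$ and $A=(\theta_1v^T-v\theta_1^T)/\sqrt{\lambda_1}$. The linear term in (2.2) equals $(\hat\lambda_1/\lambda_1)^{1/2}\langle v,\xi_1\rangle$. Since $\hat Q_1$ has rank one,
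$$\|\hat Q_1\Sigma^{1/2}A\|_F\le\|\Sigma^{1/2}\|\,\|A\|=\|v\|.$$
This proves the first bound in (2.3). As in [6], the second follows by integrating the first over $v\sim N(0,2sI_{p-1})$.

We have $-\frac12\log(1-2s)\le s+s^2/(1-2s)$. Chernoff's bound, optimized as in [13, Lemma 1], then shows that with probability at least $1-e^{-t}$,
$$\frac{\hat\lambda_1}{\lambda_1}W_1\le p-1+2\sqrt{(p-1)t}+2t.$$
Moreover, $n\hat\lambda_1/\lambda_1\ge n\hat\Sigma_{11}/\lambda_1=\|z_1\|^2$. By the same lemma, $\|z_1\|^2\ge n-2\sqrt{nt}$ with probability at least $1-e^{-t}$. Together these give (2.4).

For sharpness, take $\Sigma=\operatorname{diag}(1,\epsilon^2,\dots,\epsilon^2)$ and let $\epsilon\to0$ with $Z$ fixed. With a suitable choice of signs, almost surely $n\hat\lambda_1\to\|z_1\|^2$, $w_1\to z_1/\|z_1\|$ and $\hat\theta_1\to\theta_1$. For $j\ge2$,
$$\langle\hat\theta_1,\theta_j\rangle=\frac{\epsilon\,\langle z_j,w_1\rangle}{\sqrt{n\hat\lambda_1}},\qquad \omega_{1j}=\frac{1-\epsilon^2}\epsilon.$$
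Hence, almost surely,
$$\sqrt{\hat\lambda_1/\lambda_1}\;\xi_1\to G:=\Big(\frac{\langle z_j,z_1\rangle}{\|z_1\|}\Big)_{j\ge2},\qquad W_1\to\frac{n\|G\|^2}{\|z_1\|^2}. \tag{3.11}$$
Here $G\sim N(0,I_{p-1})$ is independent of $z_1$. By Fatou's lemma, neither bound in (2.3) can be lowered. ∎

*Proof of Theorem 2.2.* Let $Y$ consist of columns $i$ and $j$ of $\mathbf X$. The matrix $D=\mathbf X\mathbf X^T-YY^T$ depends only on the other columns, so it is independent of $Y$. In the notation of Lemma 3.2, $\langle\hat\theta_1,\theta_i\rangle^2=y_1^2/\ell$ and $\langle\hat\theta_1,\theta_j\rangle^2=y_2^2/\ell$. Applying that lemma conditionally on $D$ proves (2.5).

Now let $m_1=1$. For $j\ge2$, changing the sign of column $j$ preserves the law of $\mathbf X$ and changes the sign of only the corresponding coordinate of $\xi_1$. So these coordinates are centred and uncorrelated. By (2.5), their variances are at most $n/(n-2)$.

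Summing (2.5) over $j\ge2$ with $i=1$ gives
$$\mathbb EW_1\le\frac n{n-2}\Big(1+(p-2)\,\mathbb E\langle\hat\theta_1,\theta_1\rangle^2\Big).$$
This is (2.6), because $\|\hat P_1-P_1\|_F^2=2-2\langle\hat\theta_1,\theta_1\rangle^2$. Finally, (3.11) and Fatou's lemma show that
$$\sup_\Sigma\mathbb EW_1\ge n(p-1)\,\mathbb E\|z_1\|^{-2}=\frac{n(p-1)}{n-2}.\qquad∎$$

*Proof of Theorem 2.3.* (i) Put $\nu=n-p-1\ge1$. On the space of symmetric matrices, $S=n\hat\Sigma$ has the continuous Wishart density
$$f(S)=c\,(\det S)^{\nu/2}\exp\big(-\tfrac12\operatorname{tr}(\Sigma^{-1}S)\big)\,\mathbf 1\{S\succ0\}.$$
Let $F(S)$ be the sum of the $k$ largest eigenvalues of $S$. This function is convex and Lipschitz, and its gradient is $\hat Q_k$ almost everywhere. Let $A=\theta_i\theta_j^T-\theta_j\theta_i^T$. For $t\in\mathbb R$, the map $J:M\mapsto t(AM-MA)$ is skew-symmetric on the space of symmetric matrices. With $V=A\hat Q_k-\hat Q_kA$, Lemma 3.1 gives
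$$\mathbb E\,\frac{f(S+tV)}{f(S)}\le1. \tag{3.12}$$

We bound this ratio from below. First,
$$\tfrac12\operatorname{tr}(\Sigma^{-1}V)=(\mu_i^{-1}-\mu_j^{-1})(\hat Q_k)_{ij}=:\zeta.$$
Next, $S^{-1/2}VS^{-1/2}=B+B^T$, where $B=(I-\hat Q_k)S^{-1/2}AS^{-1/2}\hat Q_k$. The nonzero eigenvalues of $B+B^T$ are the nonzero singular values $\sigma_l$ of $B$, taken with both signs. Since $B$ is an off-diagonal block of a skew-symmetric matrix,
$$\sum_l\sigma_l^2\le\tfrac12\|S^{-1/2}AS^{-1/2}\|_F^2=(S^{-1})_{ii}(S^{-1})_{jj}-(S^{-1})_{ij}^2=:K.$$
If $t^2K<1$, it follows that $S+tV\succ0$ and
$$\frac{\det(S+tV)}{\det S}=\prod_l(1-t^2\sigma_l^2)\ge1-t^2K.$$
So (3.12) implies $\mathbb E[e^{-t\zeta}(1-t^2K)_+^{\nu/2}]\le1$. Averaging over $\pm t$ and using $\cosh x\ge1+x^2/2$, we get
$$\mathbb E\big[\zeta^2(1-t^2K)_+^{\nu/2}\big]\le\frac2{t^2}\,\mathbb E\big[1-(1-t^2K)_+^{\nu/2}\big].$$

The inverse of the $2\times2$ block of $S^{-1}$ indexed by $\{i,j\}$ is Wishart, with $n-p+2$ degrees of freedom and scale $\operatorname{diag}(\mu_i,\mu_j)$. Its determinant $1/K$ has the law of $\mu_i\mu_j\,\chi^2_{n-p+2}\,\chi^2_{n-p+1}$ with independent factors [16, §3.2]. Thus $\mathbb EK=1/(\mu_i\mu_j(n-p)\nu)$. Letting $t\to0$, dominated convergence gives
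$$\mathbb E\zeta^2\le\nu\,\mathbb EK=\frac1{\mu_i\mu_j(n-p)},$$
which is (2.7). The bounds on $\mathbb EW_r$ follow from $\hat P_r=\hat Q_{k_r}-\hat Q_{k_{r-1}}$, since $\hat Q_0$ and $\hat Q_p$ are diagonal.

For sharpness, take $\Sigma=\operatorname{diag}(1,\dots,1,\epsilon^2)$. Write $Z=(Z',z_p)$ and $\hat\theta_p\propto(u^T,1)^T$. The eigenvector equation gives
$$(Z'^TZ'-n\hat\mu_pI)\,u=-\epsilon Z'^Tz_p,\qquad\text{where } n\hat\mu_p\le\epsilon^2\|z_p\|^2.$$
As $\epsilon\to0$, the Wald statistic of $\hat\theta_p\hat\theta_p^T$ therefore converges almost surely to $n\|(Z'^TZ')^{-1}Z'^Tz_p\|^2$. The mean of this limit is $n\,\mathbb E\operatorname{tr}(Z'^TZ')^{-1}=n(p-1)/(n-p)$. Fatou's lemma finishes the proof of (i).

(ii) Write $a=k_{r-1}$, $b=k_r$, $m=m_r$ and $d=d_r$. Note that $\delta<1$ implies $b<n$. For $a\le k\le b$ define
$$\eta_k=\Big(\sqrt{n/\lambda_r}\;\omega_{ij}(\hat\Sigma^{1/2}\hat Q_k)_{ij}\Big)_{i\in\Delta_r,\ j\notin\Delta_r}\in\mathbb R^d.$$
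Identify $v\in\mathbb R^d$ with the $p\times p$ matrix $B=P_rB(I-P_r)$ that has the same entries. Lemma 2.1 with $A=(B-B^T)/\sqrt{\lambda_r}$ gives
$$\mathbb E\exp\big(\langle v,\eta_k\rangle-\tfrac12\langle C_kv,v\rangle\big)\le1,\qquad \langle C_kv,v\rangle:=\|\hat Q_kB\|_F^2+\lambda_r^{-1}\|\hat Q_k\Sigma^{1/2}B^T\|_F^2.$$
The random positive semidefinite matrix $C_k$ satisfies $\|C_k\|\le2\kappa$ and
$$\operatorname{tr}C_k=(p-m)\operatorname{tr}(P_r\hat Q_k)+\frac m{\lambda_r}\sum_{j\notin\Delta_r}\mu_j(\hat Q_k)_{jj}\le d\,\|P_r\hat Q_k\|^2+\kappa mb. \tag{3.13}$$

We use the method of mixtures [5]. Integrating over $v\sim N(0,\sigma^2I_d)$ gives
$$\mathbb E\Big[\det(I+\sigma^2C_k)^{-1/2}\exp\Big(\tfrac12\big\langle(\sigma^{-2}I+C_k)^{-1}\eta_k,\eta_k\big\rangle\Big)\Big]\le1.$$
We have $\log\det(I+\sigma^2C_k)\le\sigma^2\operatorname{tr}C_k$. By Markov's inequality, with probability at least $1-e^{-t}$,
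$$\|\eta_k\|^2\le(\sigma^{-2}+2\kappa)(\sigma^2\operatorname{tr}C_k+2t).$$
For a deterministic $T>0$, the choice $\sigma^2=\sqrt{t/(\kappa T)}$ yields
$$\mathbb P\big(\|\eta_k\|>\sqrt T+2\sqrt{\kappa t},\ \ \operatorname{tr}C_k\le T\big)\le e^{-t}. \tag{3.14}$$

To pass from the $\eta_k$ to $\xi_r$, let $c_k=\sqrt{\lambda_r/\hat\mu_k}$, which is nondecreasing in $k$. Summation by parts gives
$$\xi_r=\sum_{k=a+1}^bc_k(\eta_k-\eta_{k-1})=c_b\eta_b-\sum_{k=a+1}^{b-1}(c_{k+1}-c_k)\eta_k-c_{a+1}\eta_a.$$
With $\gamma=c_{a+1}/c_b\in(0,1]$, this implies
$$\sqrt{W_r}\le c_b\Big((2-\gamma)\max_{a<k\le b}\|\eta_k\|+\gamma\|\eta_a\|\Big). \tag{3.15}$$

By the Courant–Fischer theorem, $\sqrt n/c_b$ is at least the smallest singular value of $(z_1,\dots,z_b)$. With probability at least $1-e^{-t}$, that singular value is at least $\sqrt n-\sqrt b-\sqrt{2t}$ [3, Theorem II.13]. On this event $c_b\le1/(1-\delta)$.

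Now apply (3.14) with $T=d+\kappa mb$ for each of the $m+1$ values of $k$. By (3.13), the condition $\operatorname{tr}C_k\le T$ always holds. Thus (3.15) gives $\sqrt{W_r}\le x_{1/2}$ with probability at least $1-(m+2)e^{-t}$.

It remains to prove (2.8). Let $E=\hat\Sigma-\Sigma$, and work on the event $\|E\|\le\varepsilon\bar g_r/2$. Weyl's inequality and $\bar g_r\le\lambda_r$ give
$$\gamma\ge\frac{\hat\mu_b}{\hat\mu_{a+1}}\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\ge1-\varepsilon.$$
Also $P_rE\hat Q_a=P_r\hat Q_a(\hat\Sigma-\lambda_rI)$, and $\hat\Sigma-\lambda_rI\succeq(\bar g_r/2)I$ on the range of $\hat Q_a$. Hence $\|P_r\hat Q_a\|\le\varepsilon$. For $k=a$ we may therefore use (3.14) with $T=\varepsilon^2d+\kappa mb$. The bracket in (3.15) is then at most
$$(2-\gamma+\gamma\varepsilon)\sqrt d+2\sqrt{\kappa mb}+4\sqrt{\kappa t}.$$
Since $2-\gamma+\gamma\varepsilon\le1+2\varepsilon$, this proves (2.8). ∎
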